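# Exact sampling of control sets in network coordination games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durand, Como and Fagnani search for small sets of players that steer a majority game on $n$ nodes to consensus. They use a reversible Markov chain whose invariant measure $\mu^\epsilon$ weights each such set $\mathcal C$ by $\epsilon^{|\mathcal C|}$, and their convergence theorem gives no rate. We show that, for every fixed $\epsilon\in(0,1)$, their chain can need exponential time. We then construct reversible chains that reach $\mu^\epsilon$ exactly. Granting the subexponential #3-SAT algorithm announced in 2026, the expected running time is $O((2/\epsilon)^{\delta n})$ on every graph, for every $\delta>0$. Without that algorithm, it is $(n/\epsilon)^{O(nd^{-1/4}\ln^{5/4}n)}$ on graphs of minimum degree $d$. On Erdős–Rényi graphs of fixed density it is, with high probability, $n^{O(n^{2/3})}$ uniformly in $\epsilon$, and the same time suffices to draw a uniformly random optimal control set.

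**Keywords:** Coordination games, Control set, Exact sampling, Mixing time, Subexponential algorithms

## 1. Introduction

How long must a randomized search among the control sets of a coordination game run before it reaches its equilibrium distribution? This paper shows that the known search can take exponential time, and designs faster ones with the same equilibrium.

A set of players is a sufficient control set if, once its members are held at action $1$, best responses can bring everybody else to $1$. The notion goes back to the contagion model of Morris (2000). For the majority game, Durand et al. (2019) introduced a Markov chain $Z^\epsilon_t$ that adds or removes one player at a time. Their main theorem says that it is ergodic and reversible on the sufficient control sets, and that its invariant measure $\mu^\epsilon$ concentrates on the smallest ones as $\epsilon\to0$. Como et al. (2022) extended the theorem to binary super-modular games, and Messina et al. (2023) extended the approach to non-binary ones. We know of no earlier subexponential bound on the time needed to sample $\mu^\epsilon$ on general graphs, by this chain or otherwise.

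The underlying optimization problem is known as perfect target set selection. It is hard to approximate in polynomial time (Chen, 2009). Bliznets and Sagunov (2018) solve several cases faster than exhaustive search, in time that remains exponential.

The closest algorithmic work builds on the subexponential algorithms for 3-SAT and #3-SAT announced by OpenAI (2026) and Anthropic (2026). Kundu et al. (2026) and Koana et al. (2026) transfer them to other problems through encodings of linear size. Three obstacles stand in the way of such an encoding here. The graph may have about $n^2$ edges. The order in which players switch takes about $n\log n$ bits. Finally, different sets admit different numbers of orders, so sampling a certificate produces the wrong distribution.

Our approach is to cover the sufficient control sets by few simple families, all of whose members are nearly sufficient. A rejection step then removes the error entirely. The main result, Theorem 13, gives exact samples of $\mu^\epsilon$ in the following expected times.

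1. On every graph and for every $\delta>0$, the time is $O((2/\epsilon)^{\delta n})$. This is the only item that uses the #3-SAT algorithm.
2. With minimum degree $d$, it is $(n/\epsilon)^{O(nd^{-1/4}\ln^{5/4}n)}$. For fixed $\epsilon$ this is subexponential once $d/\ln^9n\to\infty$.
3. For the majority game on quasi-random graphs, the bound does not depend on $\epsilon$ and extends to optimal sets. It is $n^{O(n^{2/3})}$, with high probability, on the random graphs simulated by Durand et al. (2019).

The first two items also hold on unweighted directed graphs with heterogeneous thresholds bounded away from $1$. By contrast, for fixed $\epsilon\in(0,1)$, the chain $Z_t^\epsilon$ can need $e^{\Omega(n)}$ steps even when the minimum degree is linear in $n$ (Theorem 15).

Our covers are in the spirit of the container method of Kleitman and Winston (1982). The other standard tools are credited where they are used.

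The paper is organized as follows. Section 2 presents the model and the two results we quote. Section 3 constructs the covers. Section 4 turns them into Markov chains and proves the main theorem. Section 5 gives the lower bound for $Z^\epsilon_t$, and Section 6 concludes.

### 1.1 Notation

We write $\mathbb 1_{\mathcal C}$ for the indicator vector of a set $\mathcal C$, and $\binom n{\le s}=\sum_{j\le s}\binom nj$. With $\mathsf h$ the binary entropy, $\binom n{\le\beta n}\le2^{\mathsf h(\beta)n}$ for $\beta\le1/2$. Parameters given to algorithms are rational. Running times omit a factor polynomial in their bit length.

## 2. Control sets and their invariant measure

The players $\mathcal V=\{1,\dots,n\}$, with $n\ge2$, are the nodes of an unweighted, possibly directed, graph without loops. Player $i$ observes a set $N_i$ of $d_i\ge1$ neighbors. Action $1$ is a best response for $i$ when at least $\theta_id_i$ of them play $1$. An isolated player is modelled by giving it an arbitrary neighbor and threshold $0$.

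Throughout, $0\le\theta_i\le\bar\theta$ for a fixed $\bar\theta<1$, on which constants may depend. The *majority game* is the case of an undirected graph with $\theta_i=1/2$. We put $r_i=\lceil\theta_id_i\rceil/d_i$.

A *schedule* is a vector $\tau\in\mathbb R^{\mathcal V}$ of switching times. The fraction of its neighbors that player $i$ finds at $1$ when its turn comes is
$$a_i(\mathcal C,\tau)=\frac1{d_i}\big|\{j\in N_i:\ j\in\mathcal C\ \text{ or }\ \tau_j<\tau_i\}\big|.$$

**Definition 1 (Sufficient control set).** A set $\mathcal C$ is *sufficient* if some schedule $\tau$ satisfies $a_i(\mathcal C,\tau)\ge r_i$ for all $i\notin\mathcal C$. Such a schedule is *valid* for $\mathcal C$. We denote the family of sufficient sets by $\mathcal Z$, and call its members of minimum cardinality *optimal*.

This is the characterization by monotone crusades of Durand et al. (2019); see also Ackerman et al. (2010) and Como et al. (2022, Lemma 1). Enlarging $\mathcal C$ or breaking ties in $\tau$ cannot decrease $a_i$, so a valid schedule can be taken to be a permutation of $\{1,\dots,n\}$. Membership in $\mathcal Z$ is tested in polynomial time by running the cascade.

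For $\epsilon\in(0,1]$, put $w(\mathcal C)=\epsilon^{|\mathcal C|}$ and extend $w$ additively to families. Define
$$\mu^\epsilon(\mathcal C)=w(\mathcal C)/w(\mathcal Z),\qquad\mathcal C\in\mathcal Z.$$

The chain $Z^\epsilon_t$ starts from $\mathcal V$. At each step it picks a uniformly random player $i$. If fewer than $\theta_id_i$ neighbors of $i$ belong to the current set, nothing happens. Otherwise $i$ is removed if present, and is added with probability $\epsilon$ if absent.

**Theorem 2 (Durand et al., 2019; Como et al., 2022).** *For $\epsilon\in(0,1]$, the chain $Z_t^\epsilon$ stays in $\mathcal Z$, where it is ergodic and reversible with invariant measure $\mu^\epsilon$. As $\epsilon\to0$, this measure concentrates on the optimal sets.*

The second result we quote comes from recent preprints. We use it as a black box, in a weak form of the counting bound recorded by Kundu et al. (2026), and we flag every statement that depends on it.

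**Theorem 3 (OpenAI, 2026; Anthropic, 2026).** *The satisfying assignments of a 3-CNF formula $F$ with $N$ variables can be counted exactly in deterministic time $2^{o(N)}|F|^{O(1)}$.*

## 3. Schedules and covers of the control sets

We now introduce the object on which all our algorithms rest.

**Definition 4 (Cover).** An *$(L,s)$-cover* is a random list $\mathcal R_1,\mathcal R_2,\dots$ of at most $L$ families of subsets of $\mathcal V$ such that:

1. the inclusion $\mathcal Z\subseteq\bigcup_l\mathcal R_l$ always holds;
2. with probability at least $1/2$, every set in $\bigcup_l\mathcal R_l$ can be made sufficient by adding at most $s$ players.

The cover has *cost* $\Gamma$ if time $\Gamma$ suffices to draw it, and to answer any query of this form: how many members of $\mathcal R_l$ have a given size, contain some given players, and avoid some others?

Suppose a family is defined by inequalities on $m$ counts $|\mathcal C\cap A_1|,\dots,|\mathcal C\cap A_m|$. Its queries then take time $n^{O(m+1)}$ by dynamic programming: scan the players, recording how many partial sets attain each size and each vector of counts.

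The first lemma shows that a nearly valid schedule is cheap to repair. Put $\psi(\gamma)=9\gamma\ln(1/\gamma)/(1-\bar\theta)$.

**Lemma 5 (repair).** *Let $0<\gamma\le1/3$. If $a_i(\mathcal C,\tau)\ge r_i-\gamma$ for all $i\notin\mathcal C$, then $\mathcal C$ can be made sufficient by adding at most $\psi(\gamma)n$ players.*

*Proof.* Let $p=8\gamma\ln(1/\gamma)/(1-\bar\theta)$. If $p\ge1$, add everybody. Otherwise add each player independently with probability $p$.

Consider $i\notin\mathcal C$ with $a_i<r_i$. Its deficit $d_i(r_i-a_i)$ is an integer between $1$ and $\gamma d_i$, so $\gamma d_i\ge1$. Integrality also gives $a_i<\theta_i$. Hence more than $(1-\bar\theta)d_i$ neighbors of $i$ are not counted in $a_i$. The number of these that get added is binomial, with mean
$$m\ge8\gamma d_i\ln(1/\gamma)\ge\max\{2\gamma d_i,\ 8\ln(1/\gamma)\}.$$
By Chernoff's bound, it falls short of the deficit with probability at most $e^{-m/8}\le\gamma$. In that case we add $i$ itself.

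The schedule $\tau$ is valid for the resulting set. The expected number of added players is at most $(p+\gamma)n\le\psi(\gamma)n$. ∎

The following well-known fact will be used twice.

**Lemma 6 (acyclic orientations).** *An acyclic orientation of an undirected graph is determined by its in-degrees, and can be recovered from them in polynomial time. Hence there are at most $\prod_v(\deg v+1)$ such orientations.*

*Proof.* Some node has in-degree zero, and all its edges point outwards. Delete it, update the in-degrees, and repeat. ∎

We next replace each neighborhood by a *panel* of constant size. Fix $\gamma\in(0,1)$ and put $\beta=\gamma^2/2$. Choose an integer $q\ge4/\beta^2$ such that
$$(16q+4)e^{-\beta^2q/8}\le1/2,$$
and let $P$ be the least prime above $\max\{q,n/\beta\}$. For each $i$, fix a map $\phi_i:\mathbb Z_P\to N_i$ whose fibers differ in size by at most one.

Draw independent uniform $\xi_{ik}\in\mathbb Z_P$, for $i\in\mathcal V$ and $1\le k\le q$. For each $y\in\mathbb Z_P^2$, define
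$$u^y_{ik}=\phi_i(\xi_{ik}+y_1+ky_2),\qquad a^y_i(\mathcal C,\tau)=\frac1q\big|\{k:\ u^y_{ik}\in\mathcal C\ \text{ or }\ \tau_{u^y_{ik}}<\tau_i\}\big|.$$
We call $y$ *accurate* for $(\mathcal C,\tau)$ if $|a_i^y-a_i|\le\gamma$ for all but at most $\gamma n$ players.

**Lemma 7 (panels).** *The following facts hold, with $\tau$ ranging over permutations:*

1. *for every value of $\xi$ and every $(\mathcal C,\tau)$, some $y$ is accurate;*
2. *for $n$ large, with probability at least $1/2$, every $y$ is accurate for every $(\mathcal C,\tau)$.*

*Proof.* Let $\bar a_i$ be the probability that the image under $\phi_i$ of a uniform element is counted in $a_i(\mathcal C,\tau)$. Then $|\bar a_i-a_i|\le d_i/P\le\beta$. Consequently, $y$ is accurate whenever
$$\sum_i|a_i^y-\bar a_i|\le\beta n,\tag{1}$$
because then $\sum_i|a^y_i-a_i|\le\gamma^2n$.

(1): We use two-point sampling (Chor and Goldreich, 1989). For fixed $\xi$ and uniform $y$, the elements $\xi_{ik}+y_1+ky_2$, $1\le k\le q$, are uniform and pairwise independent. Thus $a_i^y$ has mean $\bar a_i$ and variance at most $1/(4q)$. This gives $\mathbb E|a_i^y-\bar a_i|\le\beta/4$, so some $y$ satisfies inequality (1).

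(2): We use the symmetrization of Vapnik and Chervonenkis (1971). Fix $y$. As functions of $\xi$, the $u^y_{ik}$ are independent. Let $(u'_{ik})$ be an independent copy, with fractions $a'_i$.

For any fixed $(\mathcal C,\tau)$, the same variance bound and Markov's inequality give $\sum_i|a_i'-\bar a_i|\le\beta n/2$ with probability at least $1/2$. Hence the probability that inequality (1) fails for some pair is at most twice the probability that
$$\sum_i|a_i^y-a_i'|>\beta n/2\quad\text{for some }(\mathcal C,\tau).\tag{2}$$

Swapping each $u^y_{ik}$ with $u'_{ik}$ by an independent fair coin preserves the joint law. Condition on the samples before the swaps. The pairs $\{i,u^y_{ik}\}$ and $\{i,u'_{ik}\}$ form a graph of average degree at most $4q$. The permutation $\tau$ enters (2) only through the acyclic orientation it induces on this graph. By Lemma 6 and the arithmetic-geometric mean inequality, there are at most $(4q+1)^n$ such orientations.

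Fix an orientation, a set $\mathcal C$, and signs $\sigma\in\{\pm1\}^n$. Then $q\sum_i\sigma_i(a_i^y-a'_i)$ is a sum of $qn$ independent symmetric variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $q\beta n/2$ with probability at most $e^{-\beta^2qn/8}$. So (2) has probability at most
$$4^n(4q+1)^ne^{-\beta^2qn/8}\le2^{-n}.$$
A union bound over the $P^2=O(n^2)$ values of $y$ completes the proof. ∎

Panels take care of the number of edges. The next lemma takes care of the order. An *$M$-timetable* is a collection $\Lambda=(\Lambda_i)_{i\in\mathcal V}$ of nonempty sets of at most $M$ integers each. A schedule *follows* $\Lambda$ if its $i$-th entry lies in $\Lambda_i$ for all $i$.

**Lemma 8 (timetables).** *For all $\Delta\ge2$ and $\gamma\in(0,1)$ there is $M$ with the following property. Given an undirected graph $\mathcal H$ on $\mathcal V$ of maximum degree at most $\Delta$, one can list at most $2^{\gamma n}$ $M$-timetables in time $2^{\gamma n}n^{O(1)}$. For every permutation $\tau$, some schedule $\tau'$ following one of them satisfies*
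$$\tau_j<\tau_i\ \Longrightarrow\ \tau'_j<\tau'_i\tag{3}$$
*on all but at most $\gamma n$ edges $\{i,j\}$ of $\mathcal H$.*

*Proof.* Let $\ell$ be a large integer depending only on $\Delta$ and $\gamma$, and put $Q=2\ell^4+2$. Write $D_h(i)$ for the ball of radius $h$ around $i$ in $\mathcal H$, so that $|D_h(i)|\le\Delta^{h+1}$.

*The list.* Choose a set $\mathcal W$ of at most $3n/\ell^2$ players, called landmarks. Join two landmarks when their distance in $\mathcal H$ is at most $8\ell+1$, and choose an acyclic orientation of the resulting graph. Fix a numbering $\omega:\mathcal W\to\{1,\dots,|\mathcal W|\}$ that increases along this orientation. Define
$$\Lambda_i=\big\{Qz+k:\ z\in\{0\}\cup\omega(\mathcal W\cap D_{4\ell}(i)),\ \ 1\le k<Q\big\}.$$
These sets have at most $M=Q(\Delta^{4\ell+1}+1)$ elements. By Lemma 6, all choices are found by running through at most
$$2^{\mathsf h(3/\ell^2)n}\,\Delta^{(8\ell+2)3n/\ell^2}$$
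pairs consisting of a set and an in-degree vector. This is at most $2^{\gamma n}$ for $\ell$ large.

*Short edges.* Now fix $\tau$. For an edge with $\tau_j<\tau_i$, put
$$I(j,i)=\{v\in D_{2\ell}(i):\ \tau_j<\tau_v\le\tau_i\}.$$
Call the edge *short* if $|I(j,i)|\le\ell^3$, and *long* otherwise. We claim that, in the graph of short edges, every ball $X$ of radius $\ell$ has fewer than $Q$ nodes.

Join the earliest node of $X$ to the latest one through the center. This gives a walk $x_0,\dots,x_h$ of short edges inside $X$, with $h\le2\ell$. Every $v\in X\setminus\{x_0\}$ satisfies $\tau_{x_{g-1}}<\tau_v\le\tau_{x_g}$ for some $g$. It is also within distance $2\ell$ of $x_g$, so it lies in $I(x_{g-1},x_g)$. Hence $|X|\le2\ell^4+1$, as claimed.

*Clusters.* We partition $\mathcal V$ by ball growing (Awerbuch, 1985). Pick a remaining node $c$. Let $X_h$ be the ball of radius $h$ around $c$ in the graph of short edges between remaining nodes. Since $|X_\ell|<Q$, some $h<\ell$ satisfies $|X_{h+1}|\le Q^{1/\ell}|X_h|$. Remove $X_h$, as a cluster with center $c$, and repeat.

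Each removal cuts at most $\Delta(Q^{1/\ell}-1)|X_h|$ short edges. So at most $\Delta(Q^{1/\ell}-1)n$ short edges join different clusters.

*Landmarks.* Put each player in $\mathcal W$ independently with probability $\ell^{-2}$. A given long edge has $I(j,i)\cap\mathcal W=\emptyset$ with probability at most $e^{-\ell}$. By Markov's inequality, there is a set $\mathcal W$ of size at most $3n/\ell^2$ that misses at most $2\Delta e^{-\ell}n$ long edges in this sense. Take the timetable given by this $\mathcal W$ and by the orientation that $\tau$ induces.

*The new schedule.* Let $i$ lie in the cluster with center $c$, and note that
$$D_{2\ell}(i)\subseteq D_{3\ell}(c)\subseteq D_{4\ell}(i).$$
Let $v(i)$ be the latest landmark in $D_{3\ell}(c)$ whose time is at most $\tau_i$. Put $z_i=\omega(v(i))$, or $z_i=0$ if there is no such landmark. Let $k_i$ be the rank of $i$ within its cluster according to $\tau$. Then $\tau'_i=Qz_i+k_i$ belongs to $\Lambda_i$.

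Consider an edge with $\tau_j<\tau_i$. When $v(j)$ and $v(i)$ both exist, they are within distance $8\ell+1$, so $\omega$ orders them as $\tau$ does. Two cases give (3).

- If $i$ and $j$ share a cluster, then $z_j\le z_i$ and $k_j<k_i$.
- If $I(j,i)$ contains a landmark, then $v(i)$ exists and is later than $j$, while $v(j)$, if it exists, is not. Thus $z_j<z_i$.

So (3) fails on at most $\Delta(Q^{1/\ell}-1+2e^{-\ell})n$ edges. This is at most $\gamma n$ for $\ell$ large. ∎

We can now construct the three covers.

**Proposition 9 (arbitrary graphs).** *For every $\delta>0$ and all large $n$, there is a $(2^{\delta n},\delta n)$-cover in which each family is recognized by a Boolean circuit with $O_\delta(n)$ gates of fan-in two. The circuits can be drawn in time $2^{\delta n}$. Granting Theorem 3, the cover has cost $2^{\delta n}$.*

*Proof.* Fix a small $\gamma\le1/6$ and draw the panels. For each $y$, the pairs $\{i,u_{ik}^y\}$ form a graph with at most $qn$ edges. Call its nodes of degree above $\Delta=\lceil2q/\gamma\rceil$ *hubs*. There are at most $\gamma n$ of them. Delete the edges at hubs, and apply Lemma 8 to the remaining graph $\mathcal H^y$.

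Take any $y$, any timetable $\Lambda$ listed for $\mathcal H^y$, and any $B\subseteq\mathcal V$ with $|B|\le3\gamma n$. Let $\mathcal R_{y,\Lambda,B}$ consist of the sets $\mathcal C$ for which some $\tau'$ following $\Lambda$ satisfies
$$a_i^y(\mathcal C\cup B,\tau')\ge r_i-\gamma\qquad\text{for all }i\notin\mathcal C\cup B.\tag{4}$$
There are at most $P^22^{(\gamma+\mathsf h(3\gamma))n}$ such families.

*They contain $\mathcal Z$.* Let the permutation $\tau$ be valid for $\mathcal C$. Take an accurate $y$ from Lemma 7(1), and take $\Lambda$ and $\tau'$ from Lemma 8. Let $B$ consist of the hubs, the players with $|a_i^y-a_i|>\gamma$, and the $\tau$-later endpoints of the edges violating (3). Then $|B|\le3\gamma n$. For $i\notin\mathcal C\cup B$, every panel member counted in $a_i^y(\mathcal C,\tau)$ is also counted in $a^y_i(\mathcal C\cup B,\tau')$. This gives (4).

*Their members are nearly sufficient.* Assume the event in Lemma 7(2), and let (4) hold. Breaking ties in $\tau'$ preserves (4). By accuracy, all but at most $\gamma n$ players outside $\mathcal C\cup B$ then satisfy $a_i(\mathcal C\cup B,\tau')\ge r_i-2\gamma$. Add $B$ and these exceptions to $\mathcal C$, and apply Lemma 5. In total, at most $(4\gamma+\psi(2\gamma))n$ players are added.

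*They have small circuits.* Define bits $g_{i,t}$, for $t\in\Lambda_i$, in increasing order of $t$. Say that $u$ is *ready before $t$* if $u\in\mathcal C\cup B$, or if $\Lambda_u$ has elements below $t$ and the largest of them, $t'$, satisfies $g_{u,t'}=1$. Set $g_{i,t}=1$ exactly when $i\in\mathcal C\cup B$, or when $u^y_{ik}$ is ready before $t$ for at least $(r_i-\gamma)q$ indices $k$. The circuit accepts $\mathbb 1_{\mathcal C}$ if $g_{i,\max\Lambda_i}=1$ for every $i$.

If $\tau'$ satisfies (4), induction on $t$ shows that $g_{i,t}=1$ whenever $t\ge\tau'_i$, so the circuit accepts. Conversely, if it accepts, then $\tau'_i=\min\{t:g_{i,t}=1\}$ satisfies (4). There are at most $Mn$ bits, and each depends on at most $q+1$ inputs or earlier bits. The circuit therefore has $O_\gamma(n)$ gates.

*Queries.* Fix the prescribed inputs, and test the size of $\mathcal C$ with a tree of binary adders, which has $O(n)$ gates. Introduce one variable per gate and require the output to be true. This gives a 3-CNF formula with $O_\gamma(n)$ variables, whose satisfying assignments correspond bijectively to the sets being counted. By Theorem 3, a query takes time $2^{o(n)}$.

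Choosing $\gamma$ small in terms of $\delta$ gives all the stated bounds. ∎

When all degrees are large, the counting algorithm can be avoided. The next proof adapts the exhaustive sampling of Arora et al. (1999).

**Proposition 10 (large degrees).** *Let $0<\gamma\le1/12$, and suppose that $d_i\ge\gamma^{-4}\ln n$ for all $i$. There is an $(L,s)$-cover with $L=n^{O(\gamma^2n)}$, $s=O(\gamma n\ln n)$, and cost $n^{O(\gamma n\ln n)}$.*

*Proof.* The hypothesis forces $n$ to be large and $\gamma^4n\ge1$. Put $\rho=12\gamma^2$. In this proof all times lie in $\{1,\dots,n+1\}$. Let $N_i(\mathcal C,\tau,t)$ be the set of $j\in N_i$ with $j\in\mathcal C$ or $\tau_j<t$.

A *sketch* $\sigma$ records a set $\mathcal W$ of at most $2\rho n$ players, together with $\mathcal C\cap\mathcal W$ and the restriction of $\tau$ to $\mathcal W$. There are $L=n^{O(\gamma^2n)}$ sketches. Each determines the estimates
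$$e_i^\sigma(t)=\frac{|N_i(\mathcal C,\tau,t)\cap\mathcal W|}{\rho d_i}.$$

Every pair $(\mathcal C,\tau)$ has a *faithful* sketch, meaning that $e_i^\sigma(t)$ is within $\gamma$ of $|N_i(\mathcal C,\tau,t)|/d_i$ for all $i$ and $t$. To see this, put each player in $\mathcal W$ independently with probability $\rho$. By Chernoff's bound, each of the $n(n+1)$ estimates fails with probability at most $2e^{-\gamma^2\rho d_i/3}\le2n^{-4}$. The size bound fails with probability at most $1/2$.

Given a sketch $\sigma$, let $\tau_i^\sigma$ be the least $t$ with $e^\sigma_i(t)\ge r_i-\gamma$, or $n+1$ if there is none. Draw a set $\mathcal I$ of players by $m=\lceil\gamma^{-1}\ln(2L^2)\rceil=O(\gamma n\ln n)$ independent uniform choices. Define
$$\mathcal R_\sigma=\{\mathcal C:\ a_i(\mathcal C,\tau^\sigma)\ge r_i-2\gamma\ \text{ for all }i\in\mathcal I\}.$$
Since $\tau^\sigma$ is fixed, these are inequalities on at most $m$ counts. This gives the stated cost.

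Let the permutation $\tau$ be valid for $\mathcal C$, and let $\sigma$ be faithful for this pair. For every $i$, the time $t=n+1$ satisfies $e_i^\sigma(t)\ge r_i-\gamma$. Moreover, $\tau_j^\sigma\le\tau_j$ for $j\notin\mathcal C$. Therefore, for every player $i$,
$$a_i(\mathcal C,\tau^\sigma)\ge\frac{|N_i(\mathcal C,\tau,\tau_i^\sigma)|}{d_i}\ge r_i-2\gamma.$$
Thus $\mathcal C\in\mathcal R_\sigma$, whatever $\mathcal I$ is.

For two sketches, put $B_{\sigma,\sigma'}=\{i:e_i^{\sigma'}(\tau_i^\sigma)<r_i-3\gamma\}$. With probability at least $1-L^2e^{-\gamma m}\ge1/2$, the set $\mathcal I$ meets every $B_{\sigma,\sigma'}$ of size above $\gamma n$. Assume this event.

Let $\mathcal C\in\mathcal R_\sigma$, and let $\sigma'$ be faithful for $(\mathcal C,\tau^\sigma)$. Then $B_{\sigma,\sigma'}$ avoids $\mathcal I$, so it has at most $\gamma n$ elements. Every other player satisfies $a_i(\mathcal C,\tau^\sigma)\ge r_i-4\gamma$. By Lemma 5, it suffices to add $(\gamma+\psi(4\gamma))n=O(\gamma n\ln n)$ players. ∎

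On quasi-random graphs the cover can be made exact. Below, $J$ is the all-one matrix and $\|\cdot\|$ is the spectral norm.

**Proposition 11 (quasi-random graphs).** *Consider the majority game on a graph with adjacency matrix $A$. Let $0<\gamma\le1/4$ be given, and suppose that for some $p>0$,*
$$\min_id_i\ge(1-\gamma)pn,\qquad\|A-pJ\|\le\gamma^{3/2}pn.\tag{5}$$
*There is a deterministic $(L,0)$-cover whose length $L$ and cost are both $n^{O(\gamma n+1)}$.*

*Proof.* First, every set of at least $(1/2+\gamma)n$ players is sufficient. Otherwise its cascade leaves out a nonempty set $F$ with $|F|\le(1/2-\gamma)n$, whose members have more than half of their neighbors in $F$. Then
$$\tfrac12(1-\gamma)pn|F|<\mathbb 1_F^\top A\mathbb 1_F\le\big(\tfrac12-\gamma+\gamma^{3/2}\big)pn|F|,$$
which is impossible for $\gamma\le1/4$.

Second, every sufficient set $\mathcal C$ has at least $(1/2-2\gamma)n-1$ players. We may assume $|\mathcal C|<k_0=\lfloor(1/2-\gamma)n\rfloor$. Follow a valid permutation until the set $D$ of players at $1$ has size $k_0$, and put $\mathbf x=2\mathbb 1_D-\mathbb 1_{\mathcal V}$. For $i\in D\setminus\mathcal C$ we have $(A\mathbf x)_i\ge0$, while $(pJ\mathbf x)_i\le-2\gamma pn$. Hence
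$$|D\setminus\mathcal C|\,(2\gamma pn)^2\le\|(A-pJ)\mathbf x\|_2^2\le\gamma^3p^2n^3.$$
So $|D\setminus\mathcal C|\le\gamma n/4$, which proves the claim.

Now take any sequence $i_1,\dots,i_h$ of distinct players with $0\le h\le\lceil3\gamma n\rceil+1$. Associate with it the family of sets $\mathcal C$ such that:

- $\mathcal C$ avoids the sequence, and $|\mathcal C|+h\ge(1/2+\gamma)n$;
- each $i_g$ has at least half of its neighbors in $\mathcal C\cup\{i_1,\dots,i_{g-1}\}$.

By the first fact, these families lie in $\mathcal Z$. By the second, they exhaust it. Each is defined by inequalities on $h+2$ counts. ∎

## 4. Markov chains and exact sampling algorithms

Given a cover, we define a Markov chain $Y_t^\epsilon$ on $\mathcal Z$. It combines the sampling of unions of Karp et al. (1989) with the reduction from sampling to counting of Jerrum et al. (1986). One transition is as follows.

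1. Draw the cover afresh and compute $\Omega=\sum_lw(\mathcal R_l)$.
2. Choose $l$ with probability $w(\mathcal R_l)/\Omega$.
3. Draw $\mathcal C\in\mathcal R_l$ with probability $w(\mathcal C)/w(\mathcal R_l)$. To do so, decide the players one at a time, computing the conditional probabilities by queries.
4. If $\mathcal C$ is sufficient and $l$ is the first index whose family contains it, call the step *successful* and move to $\mathcal C$. Otherwise stay.

Let $T$ be the time of the first successful step.

**Proposition 12.** *Let $\epsilon\in(0,1]$, and take an $(L,s)$-cover of cost $\Gamma$. The chain $Y^\epsilon_t$ is ergodic and reversible on $\mathcal Z$, with invariant measure $\mu^\epsilon$. From any initial state, $Y_T^\epsilon$ has law exactly $\mu^\epsilon$. The expected running time up to $T$ is at most*
$$L^2\,\Gamma\binom n{\le s}\epsilon^{-s}\,n^{O(1)}.\tag{6}$$

*Proof.* Condition on the cover. Each $\mathcal C\in\mathcal Z$ has exactly one first index, so the step succeeds and outputs $\mathcal C$ with probability $w(\mathcal C)/\Omega$. Putting $\alpha=\mathbb E[w(\mathcal Z)/\Omega]$, we obtain
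$$\mathbb P(Y^\epsilon_{t+1}=\mathcal C\mid Y^\epsilon_t=\mathcal C')=\alpha\mu^\epsilon(\mathcal C)+(1-\alpha)\mathbf 1_{\{\mathcal C=\mathcal C'\}}.$$
This proves ergodicity and reversibility. The trials are independent, so $Y^\epsilon_T$ has law $\mu^\epsilon$ and $\mathbb ET=1/\alpha$.

On the event in Definition 4(2), every member of $\mathcal R_l$ arises by deleting at most $s$ players from a sufficient set. Hence
$$w(\mathcal R_l)\le\binom n{\le s}\epsilon^{-s}w(\mathcal Z),$$
and so $1/\alpha\le2L\binom n{\le s}\epsilon^{-s}$.

Membership in $\mathcal R_l$ is itself a query, so one step takes time at most $L\Gamma n^{O(1)}$. Multiplying the two bounds gives (6). ∎

We can now state the main result.

**Theorem 13.** *Let $\epsilon\in(0,1]$, and consider an unweighted network with thresholds at most $\bar\theta<1$. In each case below there is an ergodic, reversible Markov chain on $\mathcal Z$ with invariant measure $\mu^\epsilon$, and a stopping rule whose output has law exactly $\mu^\epsilon$. The expected total running time is as follows.*

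1. *Granting Theorem 3, it is $O_\delta\big((2/\epsilon)^{\delta n}\big)$ on every such network, for every fixed $\delta>0$.*
2. *If $d=\min_id_i$, it is $(n/\epsilon)^{O(nd^{-1/4}\ln^{5/4}n)}$.*
3. *For the majority game under the hypotheses of Proposition 11, it is $n^{O(\gamma n+1)}$, uniformly in $\epsilon$. The same expected time suffices to draw a uniformly random optimal control set.*

*Items 2 and 3 do not use Theorem 3.*

*Proof.* The single family $\mathcal Z$ is always a $(1,0)$-cover of cost $2^nn^{O(1)}$. We use it when $n$ is bounded.

(1): Apply Proposition 9 with $\delta'\le1/2$ such that $3\delta'+\mathsf h(\delta')<\delta$. Then (6) is at most
$$2^{(3\delta'+\mathsf h(\delta'))n}\epsilon^{-\delta'n}n^{O(1)}=O\big((2/\epsilon)^{\delta n}\big).$$

(2): Put $\gamma_0=(\ln n/d)^{1/4}$. If $\gamma_0>1/24$, the single family $\mathcal Z$ already meets the bound. Otherwise, apply Proposition 10 with a rational $\gamma\in[\gamma_0,2\gamma_0]$. Since $\binom n{\le s}\le(n+1)^s$, the bound (6) is $(n/\epsilon)^{O(\gamma n\ln n)}$.

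(3): The cover of Proposition 11 has $s=0$, so $\epsilon$ disappears from (6). Its union is exactly $\mathcal Z$, so queries reveal the optimal size $k^*$. Run the same procedure with $w(\mathcal C)=\mathbf 1_{\{|\mathcal C|=k^*\}}$. Each step succeeds with probability at least $1/L$, and its output is then uniform on the optimal sets. ∎

**Corollary 14 (Erdős–Rényi graphs).** *Fix $p\in(0,1)$ and consider the majority game on $G(n,p)$. With probability tending to one over the graph, expected time $n^{O(n^{2/3})}$ suffices to sample $\mu^\epsilon$ exactly for any $\epsilon\in(0,1]$, and to draw a uniformly random optimal control set.*

*Proof.* With probability tending to one, $\|A-pJ\|=O(\sqrt n)$ (Füredi and Komlós, 1981), and all degrees are $pn+O(\sqrt{n\ln n})$. Thus (5) holds with $\gamma=\Theta(n^{-1/3})$. ∎

## 5. Comparison with the single-site chain

The gain in Theorem 13 cannot be obtained by a better analysis of $Z^\epsilon_t$.

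**Theorem 15.** *For the majority game, with $Z_t^\epsilon$ started from $\mathcal V$, the following facts hold.*

1. *For every $R\ge1$ there are $c>0$ and arbitrarily large graphs of minimum degree at least $cn$ with this property. For every $\epsilon\in(0,1]$, with probability at least $1-e^{-cn}$, all sets visited up to time $e^{cn}$ have at least $R$ times the optimal size.*
2. *For every $\epsilon\in(0,1)$ there are $c>0$ and arbitrarily large graphs of minimum degree at least $cn$ with this property. For all $t\le e^{cn}$, the law of $Z_t^\epsilon$ is at total variation distance at least $1-e^{-cn}$ from $\mu^\epsilon$.*

*Proof.* Fix $k\ge2$ and $\eta\in(0,1/20]$, and let $m$ be large. Take an independent set $U$ of $m$ nodes, and disjoint cliques $B_1,\dots,B_k$ of $m+1$ nodes each. Join every node of $U$ to every clique node. Then $n=m+k(m+1)$, the minimum degree is $2m$, and $U$ is sufficient.

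Put $g(b)=m+1$ if $b\ge(1/2-4\eta)m$, and $g(b)=b$ otherwise. Define
$$\mathcal T=\Big\{\mathcal C:\ \sum_jg(|\mathcal C\cap B_j|)\ge k(m+1)/2\Big\}.$$

Every sufficient set with at most $(1/2+4\eta)m$ players in $U$ lies in $\mathcal T$. Indeed, some player of $U$ must switch. Until the first one does, nobody can switch in a clique containing fewer than $(1/2-4\eta)m$ controlled players. That first player therefore has at most $\sum_jg(|\mathcal C\cap B_j|)$ neighbors at $1$.

We now show that the chain is likely to stay in $\mathcal T$ up to a time $t_0$. Let $S$ be the first time at which the current set has density at most $1/2+\eta$ in one of the classes $U,B_1,\dots,B_k$. Before $S$, the state is in $\mathcal T$ and every player is free to move. Up to and including time $S$, the chain can thus be coupled to equal the chain without the neighborhood constraint.

The law of the unconstrained chain at each time is invariant under permutations of the players. Apply Hoeffding's inequality for sampling without replacement, and a union bound. Except with probability $2(k+1)(t_0+1)e^{-\eta^2m/2}$, all class densities of that chain stay within $\eta/2$ of its overall density up to time $t_0$. On this event, if $S\le t_0$, then $|Z_S^\epsilon\cap U|\le(1/2+2\eta)m$.

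The players of $U$ share one neighborhood. So at each step $x_t=|Z_t^\epsilon\cap U|$ is either frozen, or it moves down with probability $x_t/n$ and up with probability $\epsilon(m-x_t)/n$. Put $\zeta=(1+4\eta)/(1-4\eta)$. While $x_t\ge(1/2+2\eta)m$, a down move is at least $\zeta$ times as likely as an up move, so $\zeta^{x_t}$ is a supermartingale. An excursion crossing this level from below therefore reaches $(1/2+4\eta)m$ with probability at most $\zeta^{1-2\eta m}$.

There are at most $t_0$ excursions, and the chain stays in $\mathcal Z$. Hence, uniformly in $\epsilon$,
$$\mathbb P(Z_t^\epsilon\notin\mathcal T\text{ for some }t\le t_0)\le(t_0+1)\Big(2(k+1)e^{-\eta^2m/2}+\zeta^{1-2\eta m}\Big).\tag{7}$$
For $t_0=\lfloor e^{cn}\rfloor$ and $c=c(k,\eta)$ small, this is at most $e^{-2cn}$.

(1): For $m\ge5$ we have $g(b)\le4b$, so the sets in $\mathcal T$ have size at least $km/8$. The optimal size is at most $m$. Take $\eta=1/20$ and $k\ge8R$.

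(2): Put $p=\epsilon/(1+\epsilon)<1/2$ and $\eta=(1/2-p)/10$. Then $\mu^\epsilon$ is the product measure $\pi$ of density $p$, conditioned on $\mathcal Z$. Since $U$ is sufficient, $\pi(\mathcal Z)\ge p^m$.

Call a clique *heavy* if its density is at least $p+\eta$. Under $\pi$ the cliques are heavy independently, each with probability at most $e^{-2\eta^2m}$. For large $m$, a clique that is not heavy has $g(b)=b<(p+\eta)(m+1)$. So every set in $\mathcal T$ has at least $9\eta k$ heavy cliques, and
$$\mu^\epsilon(\mathcal T)\le p^{-m}2^ke^{-18\eta^3km}.$$
Choose $k$ with $18\eta^3k\ge1+\ln(1/p)$. Then $\mu^\epsilon(\mathcal T)\le2^ke^{-m}$. Together with (7), this proves the claim for $c$ small. ∎

On these same graphs and for fixed $\epsilon$, Theorem 13(2) gives exact samples in expected time $\exp(O(n^{3/4}\ln^{9/4}n))$. The separation between the two chains therefore does not depend on Theorem 3.

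## 6. Conclusion

We have replaced the asymptotic convergence theorem of Durand et al. (2019) by exact convergence with explicit time bounds. For fixed $\epsilon$, the time is subexponential on all graphs if Theorem 3 is granted. Without that theorem, it is subexponential when the minimum degree grows faster than $\ln^9n$. The original chain can require exponential time in both settings.

The new transitions are global and expensive, and we make no claim of practical efficiency. The first two bounds of Theorem 13 also deteriorate as $\epsilon\to0$, so we obtain optimal sets in subexponential time only on sufficiently quasi-random graphs. We leave open whether the dependence on $\epsilon$ can be removed in general, and whether the sampler extends to weighted networks and to thresholds approaching $1$.
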